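# EXPLICIT MEASUREMENTS WITH SQUARE-ROOT OVERHEAD FOR LIST DECODING OF ALL SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct an explicit Vandermonde matrix $\Phi$ with $M=S+2\lfloor\sqrt S\rfloor$ rows and any number $N>M$ of columns, whose entries are integers with polynomially many bits. For every measurement vector $y$, a deterministic algorithm lists all $S$-sparse solutions of $\Phi x=y$ in polynomial time. There are at most $\lfloor\sqrt S\rfloor+1$ of them. If the nonzero entries of the signal have a joint density, the list almost surely contains the signal alone. For $(s,d)$-block sparse signals we take $S=sd$. The overhead $M-sd$ of Parvaresh and Hassibi, which is linear in $N$ for fixed $d$ and $M/N$, then drops to at most $2\sqrt{sd}$ for every $d$. Time is counted in arithmetic operations and comparisons for complex data, and in bit operations for rational data. The polynomial has large degree.

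***Index Terms*—** Sparse signals, Reed-Solomon codes, list decoding, subspace designs, lattice reduction, compressed sensing.

## 1. INTRODUCTION

A signal in $\mathbb C^N$ is $S$-sparse if at most $S$ of its entries are nonzero. It is $(s,d)$-block sparse if its entries are grouped into blocks of length $d$ and at most $s$ blocks are nonzero. Such a signal is $S$-sparse with $S=sd$. Given an $M\times N$ matrix $\Phi$ and a measurement vector $y$, the recovery problem is to

$$\text{find all } x \text{ with } \Phi x=y \text{ and } \|x\|_0\le S. \tag{1}$$

Suppose that any $M$ columns of $\Phi$ are independent. For $M\ge 2S$ there is at most one solution, and for a Vandermonde matrix the Berlekamp-Massey algorithm finds it. For $S<M<2S$ almost every signal is still determined by its measurements. Some signals are not, so a guarantee for all signals must allow a list.

How close to $S$ can $M$ be when the matrix is explicit and recovery is efficient? Parvaresh and Hassibi [15] took $y$ to be the syndrome of a complex Reed-Solomon (RS) code. For fixed $d$ and $M=\delta N$, they recover a random block sparse signal almost surely, in $O(N^3)$ operations, provided that

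$$S<M\,\frac{1-(1-\delta)^{d/(d+1)}}{\delta}-o(1). \tag{2}$$

For fixed $\delta\in(0,1)$ the overhead $M-S$ in (2) is proportional to $N$. Donoho, Javanmard and Montanari [6] later obtained overhead $o(N)$, using random matrices and signals with a known empirical distribution.

What do newer decoders offer? Folded RS and derivative codes [10, 11] can be list decoded with overhead $\varepsilon N$, but their block length $d$ grows with $1/\varepsilon$. For ordinary RS codes over prime fields, the same overhead was recently reached by Brakensiek, Chen, Putterman, Zhang and Zheng [3] and by Jeronimo [13]. Alrabiah, Goyal and Guruswami [1] and Yuan and Zhu [17] gave explicit RS codes over finite fields that also have lists of size $O(1/\varepsilon)$. These results for ordinary RS codes give polynomial time for each fixed $\varepsilon$, with an exponent that depends on $\varepsilon$.

### 1.1. Contributions

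We solve (1) for every $y$, in polynomial time, with overhead $2\lfloor\sqrt S\rfloor$ (Theorem 1). Condition (2) is thereby replaced by

$$S\le M-2\sqrt M$$

for all $d$ and all $N>M$. To our knowledge, no overhead $O(S^{1-c})$ with $c>0$ has been published for a polynomial-time decoder that handles all $S$-sparse signals. The proof also gives RS codes over exponentially large prime fields that are decodable in polynomial time within $O(\sqrt N)$ errors of capacity (Corollary 1).

The main idea lies in the evaluation points. We start from the power series $t_1(u),\dots,t_N(u)$ defined by $t_je^{-ut_j}=j$, which all solve one differential equation. Differentiating a codeword with respect to $u$ gives, up to scaling, a codeword of an RS code whose dimension is larger by two. It creates no new errors. The decoder can therefore produce about $\sqrt S$ correlated received words from a single one. The differential equation has no rational first integral, and a quantitative form of this fact makes the resulting search efficient. We write the coefficients of $t_j(u)$ as the digits of an integer, and use lattice reduction to pass from numerical measurements back to power series.

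Several tools come from earlier work. Our interpolation step follows the linear-algebraic decoder of Guruswami and Wang [11]. Subspace designs were introduced in [12] and analyzed through Wronskians in [9]. Their use for list sizes and for efficient randomized pruning is due to [4] and [2], respectively. RS codes that form subspace designs over a subfield appear in [1]. Our independence argument is in the spirit of Shidlovskii's lemma [16]. Replacing a real vector by another one that keeps its short integer relations is an idea of Frank and Tardos [7], and [8] applies lattice reduction to signals with arithmetic structure.

The result has costs. It does not reach the limit $M=S+1$. Unlike [15], we use comparisons, our matrix is not a Fourier matrix, and our running time is far above $O(N^3)$. Polynomially many bits of precision suffice, but our bound on noise amplification is exponential (Theorem 2).

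## 2. THE MEASUREMENT MATRIX

Fix $S\ge1$, put $h=\lfloor\sqrt S\rfloor$ and $M=S+2h$, and let $N>M$. Let $p$ be the least prime above $6N^4$, so that $p\le12N^4$. We write $\mathbb F=\mathbb F_p$ and $[N]=\{1,\dots,N\}$, and set

$$K=N-M,\quad K'=K+h-2,\quad G=6N^3,\quad \beta=2^{3M^3p},\quad \Gamma=\beta^{M^2p}.$$

Let $\phi_m(t)=(1,t,\dots,t^{m-1})^T$. For a complex vector $v$, let $\|v\|$ be the largest absolute value of the real and imaginary parts of its entries.

**Definition 1** *For $j\in[N]$, let $t_j(u)\in\mathbb Z[u]$ be the polynomial with coefficients in $\{0,\dots,p-1\}$ such that*

$$t_j(u)\equiv\sum_{i=0}^{p-1}\frac{(i+1)^{i-1}}{i!}\,j^{i+1}u^i \pmod p. \tag{3}$$

*Put $\omega_j=t_j(\beta)$. The measurement matrix $\Phi$ has columns $\phi_M(\omega_1),\dots,\phi_M(\omega_N)$.*

We have $\omega_j\equiv j\pmod\beta$ and $1+\omega_j\le\beta^p$. So the $\omega_j$ are distinct positive integers, the entries of $\Phi$ have $O(N^{12})$ bits, and $\Phi$ can be computed in time polynomial in $N$.

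We use three standard facts. They hold in any commutative ring, for points $\alpha_j$ whose differences are invertible.

**(V1)** Square Vandermonde matrices on these points are invertible.

**(V2)** Let $|E|<m$. A vector of length $m$ is a combination of the $\phi_m(\alpha_j)$, $j\in E$, if and only if its dot product with the coefficient vector of $X^i\prod_{j\in E}(X-\alpha_j)$ is zero for $0\le i<m-|E|$.

**(V3)** Let $m\le|J|$ and $\nu_j=\prod_{i\in J\setminus\{j\}}(\alpha_j-\alpha_i)^{-1}$. Then $\sum_{j\in J}\nu_jc_j\phi_m(\alpha_j)=0$ if and only if $c_j=f(\alpha_j)$ for a polynomial $f$ of degree less than $|J|-m$.

For (V2), the conditions form a linear recurrence whose first $|E|$ terms can be matched by (V1). For (V3), note that $\sum_j\nu_jg(\alpha_j)$ is the coefficient of $X^{|J|-1}$ in $g$ whenever $\deg g<|J|$.

We will repeatedly remove columns from the problem. Let $J\subseteq[N]$ with $m=|J|-K\ge1$, and write $\Pi_J(X)=\prod_{j\notin J}(X-\omega_j)=\sum_k\pi_kX^k$. For $y=(y_0,\dots,y_{M-1})$, define $y^J\in\mathbb C^m$ by

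$$(y^J)_i=\sum_k\pi_k\,y_{i+k},\qquad 0\le i<m.$$

**Lemma 1** (i) *We have $\|y^J\|\le\Gamma\|y\|$ and $(\Phi x)^J=\sum_{j\in J}x_j\Pi_J(\omega_j)\phi_m(\omega_j)$.* (ii) *If $v\in\mathbb C^N$ has at most $k\le M$ nonzero entries, then $\|v\|\le\Gamma\,\|\sum_jv_j\phi_k(\omega_j)\|$.*

*Proof.* The coefficients of a product of at most $M$ factors $X-\omega_j$ have absolute values summing to at most $\beta^{pM}\le\Gamma$. This gives the bound in (i), and the identity follows by expansion. For (ii), fix $j$ in the support of $v$ and let $P$ be the product of $X-\omega_i$ over the rest of the support. The dot product of the coefficients of $P$ with $\sum_iv_i\phi_k(\omega_i)$ is $v_jP(\omega_j)$, and $P(\omega_j)$ is a nonzero integer. ∎

Most of the decoding takes place over the ring $R=\mathbb F[u]/(u^p)$. We also write $t_j$ for the image of $t_j(u)$ in $R$. Since $t_j\equiv j\pmod u$, the differences of these points are invertible. For $f\in R[X]$, degree always means degree in $X$, and $\bar f\in\mathbb F[X]$ is the reduction modulo $u$. In $R[X]$ define

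$$z=X\exp(-uX),\qquad D=u\frac{\partial}{\partial u}+\frac{uX^2}{1-uX}\frac{\partial}{\partial X},\qquad D_if=(1-uX)^{2i}D^if.$$

Here the exponential series is cut off after $p$ terms. The element $1-uX$ is invertible because $u$ is nilpotent.

**Lemma 2** (i) *Every $f\in R[X]$ has a unique expansion $f=\sum_{e<p}f^{[e]}(z)u^e$ with $f^{[e]}\in\mathbb F[z]$, and*

$$f(t_j)=\sum_ef^{[e]}(j)u^e,\qquad Df=\sum_ee\,f^{[e]}(z)u^e.$$

*In particular $(Df)(t_j)=D(f(t_j))$.* (ii) *We have $\deg D_if\le\deg f+2i$.*

*Proof.* Over $\mathbb Q$, Lagrange inversion (see [5]) shows that $z=Xe^{-uX}$ has the inverse series $X=\sum_{i\ge0}(i+1)^{i-1}z^{i+1}u^i/i!$. Modulo $u^p$ no denominator is divisible by $p$, so the two substitutions are also inverse over $R$. This gives the expansion and shows, by (3), that setting $X=t_j$ is the same as setting $z=j$. Direct differentiation gives $Dz=0$ and $Du=u$, which proves (i).

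For (ii), note that $D(1-uX)=-uX/(1-uX)$. With $g=D_if$ this gives

$$D_{i+1}f=(1-uX)^2u\frac{\partial g}{\partial u}+(1-uX)uX^2\frac{\partial g}{\partial X}+2iuXg,$$

which has degree at most $\deg g+2$. ∎

## 3. RECOVERY FROM THE MEASUREMENTS

The decoder keeps a set $J$ that should contain all zero positions of the signal, starting from $J=[N]$. It converts $y^J$ into a nonzero syndrome over $R$ with no new error positions, and decodes that syndrome to a limited precision in $u$. Some errors may be invisible at this precision. The decoder therefore removes the error positions that it has found and repeats. A parameter $\eta\ge0$ bounds the noise, and $\eta=0$ is the noiseless case.

**Notations and definitions.** For the current set $J$, let $m=|J|-K$, and let $\nu_j\in R$ be the multipliers of (V3) for the points $t_j$, $j\in J$. An *admissible operator* is

$$L=\sum_{i=0}^hA_iD_i,\qquad A_i\in R[X],\quad \deg A_i\le2h-2i,\quad \text{some }\bar A_i\ne0.$$

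An integer $0\le e<p$ is *exceptional* for $L$ if $\sum_ie^i\bar A_i=0$ in $\mathbb F[X]$. There are at most $h$ exceptional integers. Hence there is an $a\in\{1,1+G,\dots,1+hG\}$ such that $[a,a+G)$ contains none of them. We call the least such $a$ the *precision* of $L$. Note that $a+G\le 1+NG\le p$.

**Algorithm 1** The procedure Decode($J$), first called with $J=[N]$

**Input:** Measurement vector $y\in\mathbb C^M$, noise bound $\eta$, and a set $J$ with $|J|\ge K+2h$.
**Output:** A list of $S$-sparse vectors.

- **Step 1:** If $\|y^J\|\le2\Gamma^3\eta$, output the vector $\hat x$ that vanishes on $J$ and reproduces the first $N-|J|$ entries of $y$, and **return**.
- **Step 2:** Take the real or the imaginary part of $y^J/\|y^J\|$, choosing one of norm $1$. Round its entries to nearest multiples of $\Gamma^{-2}$ to get $v$. Compute $\tilde y\in R^m$ from $v$ by Lemma 3. Find $r\in R^J$ with $\sum_{j\in J}\nu_jr_j\phi_m(t_j)=\tilde y$.
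- **Step 3:** Find an admissible $L$ and a polynomial $B\in R[X]$ of degree less than $K+2h$ such that
$$\sum_{i=0}^hA_i(t_j)(1-ut_j)^{2i}D^ir_j=B(t_j)\qquad\text{for all } j\in J. \tag{4}$$
- **Step 4:** Let $a$ be the precision of $L$. Compute the affine space over $\mathbb F$
$$\mathcal E=\{f\bmod u^a:\ f\in R[X],\ \deg f<K,\ Lf=B\}.$$
For $f\in\mathcal E$, put $T(f)=\{j\in J: f(t_j)\equiv r_j \bmod u^a\}$.
- **Step 5:** Use Lemma 7 to find all $f\in\mathcal E$ with $|T(f)|\ge K+2h$. Call Decode($T(f)$) for each of them.

## 4. ANALYSIS OF THE ALGORITHM

We first show that Step 2 creates no new errors and that Steps 3 and 4 lose no solution. Next we prove that the space $\mathcal E$ satisfies a subspace design inequality. This inequality lets us carry out Step 5 and bounds the size of the recursion.

**Lemma 3** *Let $m\le M$ and $v\in\mathbb Q^m$ with $\|v\|=1$. In time polynomial in $N$ and the bit length of $v$, one can compute $\tilde y\in R^m$, nonzero modulo $u$, with the following property. If $E\subseteq[N]$, $|E|<m$, and $v$ is within distance $\Gamma^{-2}$ of the real span of $\{\phi_m(\omega_j):j\in E\}$, then $\tilde y$ is in the $R$-span of $\{\phi_m(t_j):j\in E\}$.*

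*Proof.* Consider the vectors $c\in\mathbb Z[u]^m$ whose entries have degree less than $Mp$ in $u$. Identify each with its list of coefficients, and let $|c|_1$ be the sum of their absolute values. The vectors

$$\big(c,\ \Gamma\,c(\beta)\cdot v\big)$$

form a rational lattice of rank at most $n_0=M^2p$. The LLL algorithm [14] finds in polynomial time a basis $b_1,b_2,\dots$ whose Gram-Schmidt vectors satisfy $|b_k|_2^2\le2^{i-1}|b_i^*|_2^2$ for $k\le i$. Let $i$ be the last index with $|b_i^*|_2\le2^{n_0}$, or $0$ if there is none. Let $c_1,\dots,c_i$ be the polynomial parts of $b_1,\dots,b_i$.

A lattice vector whose last nonzero coordinate in this basis has index $k$ has length at least $|b_k^*|_2$. So every lattice vector of length at most $2^{n_0}$ is a combination of $b_1,\dots,b_i$. Moreover, with $H=4^{n_0}$,

$$|c_k|_1\le H,\qquad |c_k(\beta)\cdot v|\le H/\Gamma\qquad(k\le i).$$

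We claim that $c_1,\dots,c_i$ have rank less than $m$ over $\mathbb Q(u)$. Otherwise $m$ of them are the rows of a matrix $\mathbf C(u)$ with nonzero determinant. This determinant is an integer polynomial whose coefficients have absolute value at most $H^M<\beta$, so it does not vanish at $\beta$. Thus $\mathbf C(\beta)$ is a nonsingular integer matrix. Its rows have $\ell_1$ norm at most $\beta^{Mp}$, and Cramer's rule gives

$$\|v\|\le m\,\beta^{Mp(m-1)}H/\Gamma<1,$$

a contradiction.

Using minors, we can therefore compute a nonzero vector in $\mathbb Z[u]^m$ whose dot product with each $c_k$ is zero. Divide it by the largest possible power of $p$ and reduce it modulo $p$. Then divide it by the largest possible power of $u$ and reduce it modulo $u^p$. The result $\tilde y$ is nonzero modulo $u$, and $c_k\cdot\tilde y=0$ in $R$ for all $k\le i$.

Now let $E$ be as in the statement. Let $c\in\mathbb Z[u]^m$ be the coefficient vector of $X^l\prod_{j\in E}(X-t_j(u))$, where $0\le l<m-|E|$. Its entries have degree less than $Mp$ in $u$, and $|c|_1\le p^{2M}$. The vector $c(\beta)$ has $\ell_1$ norm at most $\Gamma$ and annihilates $\phi_m(\omega_j)$ for $j\in E$. Hence $\Gamma|c(\beta)\cdot v|\le1$, and the lattice vector of $c$ has length at most $p^{2M}+1\le2^{n_0}$. It follows that $c$ is an integer combination of $c_1,\dots,c_i$, so $c\cdot\tilde y=0$. Fact (V2) over $R$ completes the proof. ∎

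**Lemma 4** *Step 3 can be carried out in polynomial time. If $\deg f<K$ and $f(t_j)=r_j$ for at least $K+2h$ indices $j\in J$, then $Lf=B$.*

*Proof.* System (4) is homogeneous and linear over $R$. It has $(h+1)^2+K+2h$ unknowns and $|J|\le S+K+2h$ equations, and $(h+1)^2>S$. Lift it to $\mathbb F[u]$, take a nonzero polynomial solution, and divide by the largest possible power of $u$. This gives a solution that is nonzero modulo $u$. If all $\bar A_i$ were zero, then $\bar B$ would have $|J|\ge K+2h$ roots and would be zero too. So $L$ is admissible.

By Lemma 2, $Lf-B$ has degree less than $K+2h$ and vanishes at every $t_j$ with $f(t_j)=r_j$. By (V1) it is zero. ∎

The next lemma says that no nonconstant rational function of $z$ is well approximated by a rational function of low degree in $X$. This is the reason for the exponential in the definition of $z$. From now on we regard $R[X]$ as a subring of $\mathbb F(z)[u]/(u^p)$.

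**Lemma 5** *Let $P,Q\in R[X]$ have degree at most $b=hN$, with $\bar Q\ne0$. If $\gamma\in\mathbb F(z)$ and $P\equiv\gamma Q\pmod{u^G}$, then $\gamma\in\mathbb F$.*

*Proof.* Reduction modulo $u$ gives $\gamma=\bar P(z)/\bar Q(z)$. With a new variable $Z$, write

$$P(X)\,\bar Q(XZ)-Q(X)\,\bar P(XZ)=\sum_{k,i,l}c_{k,i,l}\,u^kX^iZ^l, \tag{5}$$

where $c_{k,i,l}\in\mathbb F$, $i\le2b$ and $l\le b$. Suppose that $\gamma$ is not constant. Then (5) is nonzero modulo $u$, so $c_{0,i_0,l}\ne0$ for some $i_0$ and $l$.

By hypothesis, (5) vanishes modulo $u^G$ when $Z=\exp(-uX)$. After this substitution, collect the monomials in which the exponent of $X$ exceeds that of $u$ by $i_0$. With $Y=uX$ and $c'_{k,l}=c_{k,i_0+k,l}$, we obtain

$$\sum_{k=0}^{2b}\sum_{l=0}^{b}c'_{k,l}\,Y^k\exp(-lY)\equiv0\pmod{Y^G},$$

where not all $c'_{k,l}$ are zero. Multiply the coefficient of $Y^i$ by $i!$, for each $i<G$. This shows that

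$$\sum_{k,l}c'_{k,l}\,g^{(k)}(-l)=0$$

for $g=Y^i$, and hence for every polynomial $g$ of degree less than $G$. But $(2b+1)(b+1)\le6h^2N^2\le G<p$. By Hermite interpolation, the values $g^{(k)}(-l)$ in this sum can be prescribed arbitrarily. This is a contradiction. ∎

**Lemma 6** *Let $L$ be admissible with precision $a$, and let $V=\{f\in R[X]:\deg f<K,\ Lf=0\}$. Every $\mathbb F$-subspace $W$ of $\{f\bmod u^a:f\in V\}$ has dimension at most $h$ and satisfies*

$$\sum_{j=1}^N\dim\{f\in W: f(t_j)\equiv0 \bmod u^a\}\le K'\dim W. \tag{6}$$

*Proof.* By Lemma 2, $D$ and $L$ extend to $\mathbb F(z)$-linear maps on $\mathbb F(z)[u]/(u^p)$. The *order* of a nonzero element of this ring is its lowest exponent of $u$. If $g$ has lowest term $g_eu^e$, then the coefficient of $u^e$ in $Lg$ is $g_e\sum_ie^i\bar A_i(z)$. So every nonzero solution of $Lg=0$ has exceptional order.

Let $f_1,\dots,f_w\in V$, with $w\ge1$, be linearly independent over $\mathbb F(z)$ modulo $u^a$. Their $\mathbb F(z)$-span has a basis $g_1,\dots,g_w$ with lowest terms $u^{e_1},\dots,u^{e_w}$, where $e_1<\dots<e_w<a$. These orders are exceptional, so $w\le h$. Put $e=e_1+\dots+e_w$. Then $e+G\le(h^2+1)G<p$. We prove two claims about this family.

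*Claim 1: the polynomial $\Delta(z)=\det\big(f_l^{[e_i]}(z)\big)_{i,l}$ is nonzero and has degree at most $K'w$.*

The corresponding matrix for $g_1,\dots,g_w$ is triangular with unit diagonal. Thus $\Delta$ is the determinant of the change of basis, and it is nonzero. Define the Wronskian

$$\mathrm{Wr}(f_1,\dots,f_w)=\det(D_if_l)_{0\le i<w,\ 1\le l\le w}.$$

It is alternating and $\mathbb F(z)$-multilinear, and it is divisible by $u$ raised to the sum of the orders of its arguments. The lowest term of $\mathrm{Wr}(g_1,\dots,g_w)$ is $\kappa u^e$, where $\kappa=\prod_{i<l}(e_l-e_i)\ne0$ in $\mathbb F$. By Lemma 2(ii), $\mathrm{Wr}(f_1,\dots,f_w)$ is a polynomial in $R[X]$ of degree at most

$$\sum_{i<w}(K-1+2i)=w(K+w-2)\le K'w.$$

Hence $\mathrm{Wr}(f_1,\dots,f_w)=u^eQ$ with $\deg Q\le K'w$ and $\bar Q(z)=\kappa\Delta(z)$. This proves Claim 1.

*Claim 2: if $f_0\in V$ and $f_0\equiv\sum_l\gamma_lf_l\pmod{u^a}$ with $\gamma_l\in\mathbb F(z)$, then all $\gamma_l$ lie in $\mathbb F$.*

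Put $g=f_0-\sum_l\gamma_lf_l$. Then $Lg=0$ and $u^a$ divides $g$. No integer in $[a,a+G)$ is exceptional, so $u^{a+G}$ divides $g$. By multilinearity,

$$\mathrm{Wr}(f_0,f_2,\dots,f_w)=\gamma_1u^eQ+\mathrm{Wr}(g,f_2,\dots,f_w).$$

The span of $f_2,\dots,f_w$ has a basis whose orders are $w-1$ distinct numbers among the $e_i$. Their sum exceeds $e-a$, so the last term is divisible by $u^{e+G}$. The left side lies in $R[X]$ and has degree at most $K'w$. It therefore equals $u^eP$, where $\deg P\le K'w\le hN$ and $P\equiv\gamma_1Q\pmod{u^G}$. Lemma 5 gives $\gamma_1\in\mathbb F$. The other coefficients are treated in the same way, which proves Claim 2.

Now assume $W\neq0$ and lift a basis of $W$ to $f_1,\dots,f_w\in V$. Apply Claim 2 to a maximal subfamily that is independent over $\mathbb F(z)$ modulo $u^a$. It shows that this subfamily is the whole family. So $w\le h$ and Claim 1 applies.

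Let $w_j$ be the $j$th term on the left of (6). By Lemma 2(i), the matrix defining $\Delta$ has corank at least $w_j$ at $z=j$. Hence $(z-j)^{w_j}$ divides $\Delta$. The points $1,\dots,N$ are distinct in $\mathbb F$, so $\sum_jw_j\le\deg\Delta\le K'w$. ∎

The space $\mathcal E$ may have $p^h$ elements, which is too many to enumerate. The next lemma searches it deterministically.

**Lemma 7** *Let $J\subseteq[N]$ with $|J|>K'$. For $j\in J$, let $\mathbf B_j\lambda=b_j$ be a linear system in $\lambda\in\mathbb F^w$. Suppose that*

$$\sum_{j\in J}\dim(U\cap\ker\mathbf B_j)\le K'\dim U\quad\text{for every subspace }U\subseteq\mathbb F^w. \tag{7}$$

*Let $\tau(\lambda)$ be the number of systems that $\lambda$ satisfies, and call $\lambda$ good if $\tau(\lambda)>K'$. Then all good points can be found in time polynomial in $N$ and the size of the systems, and*

$$\sum_{\lambda\text{ good}}\big(\tau(\lambda)-K'\big)\le|J|-K'. \tag{8}$$

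*Proof.* Fix a linear form $\ell$ on $\mathbb F^w$, and lift each point $\lambda$ to

$$\hat\lambda=\big(\lambda,\ \ell(\lambda)\lambda,\ \dots,\ \ell(\lambda)^{N-1}\lambda\big).$$

If $\lambda$ satisfies system $j$, then $\hat\lambda$ satisfies the following linear system in $\mu=(\mu_0,\dots,\mu_{N-1})\in(\mathbb F^w)^N$:

$$\mathbf B_j\mu_0=b_j,\qquad \mathbf B_j\mu_i-\ell(\mu_{i-1})\,b_j=0\quad(1\le i<N).$$

Let $\mathcal A_j$ be its solution set and $W_j$ the solution space of its homogeneous version. The first nonzero block of any nonzero vector in $W_j$ lies in $\ker\mathbf B_j$.

For a subspace $U\subseteq(\mathbb F^w)^N$, put $U^{(i)}=\{\mu_i:\mu\in U,\ \mu_0=\dots=\mu_{i-1}=0\}$. Then $\dim U=\sum_i\dim U^{(i)}$ and $(U\cap W_j)^{(i)}\subseteq U^{(i)}\cap\ker\mathbf B_j$. Applying (7) to each $U^{(i)}$ gives

$$\sum_{j\in J}\dim(U\cap W_j)\le K'\dim U. \tag{9}$$

*Values of one linear form.* We maintain an affine space $\mathcal A$ that contains the lifts of all good points, starting from the whole space. Suppose that $k=\dim\mathcal A\ge N$. Seek affine functions $g_0,\dots,g_{K'}$ on $\mathcal A$, not all zero, such that $\sum_ij^ig_i$ vanishes on $\mathcal A\cap\mathcal A_j$ for every $j\in J$. There are $(K'+1)(k+1)$ unknowns. By (9) there are at most $K'k+|J|$ linear conditions, which is fewer, so a solution exists.

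For good $\lambda$, the polynomial $\sum_ig_i(\hat\lambda)Y^i$ has more than $K'$ roots. Hence every $g_i$ vanishes at $\hat\lambda$. Replace $\mathcal A$ by the zero set of a nonzero $g_i$, and repeat. If $\mathcal A$ becomes empty, there are no good points. Otherwise we reach $\dim\mathcal A<N$ after at most $wN$ rounds.

The $N+1$ affine functions $1,\ell(\mu_0),\dots,\ell(\mu_{N-1})$ are then linearly dependent on $\mathcal A$. At $\hat\lambda$ they take the values $1,\ell(\lambda),\dots,\ell(\lambda)^N$. So we obtain a nonzero polynomial of degree at most $N$ that vanishes at $\ell(\lambda)$ for every good $\lambda$. By trying all elements of $\mathbb F$, we find at most $N$ possible values of $\ell(\lambda)$.

*Assembling the coordinates.* Suppose we have at most $N$ candidates for the first $i$ coordinates of a good point, and a linear form $\ell_i$ in these coordinates that is injective on the candidates. This is trivial for $i=0$. Find at most $N$ possible values of $\lambda_{i+1}$, which gives at most $N^2$ extended candidates. For two distinct candidates, the form $\ell_i+\kappa\lambda_{i+1}$ takes equal values for at most one $\kappa\in\mathbb F$. Since $p>N^4$, we can choose $\kappa$ so that this form $\ell_{i+1}$ is injective on all of them. Computing the possible values of $\ell_{i+1}$ reduces the number of candidates to at most $N$ again. After $w$ stages we test the remaining candidates directly.

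*The inequality.* Suppose there are $k+1\ge1$ good points. We have shown that $k+1\le N$ and that $\ell=\ell_w$ separates them. By (V1), their lifts are affinely independent. Let $U$ be the span of the differences of the lifts, so that $\dim U=k$. At most $\dim(U\cap W_j)+1$ of the lifts lie in $\mathcal A_j$. Summing over $j$ and using (9) gives $\sum_{\lambda\text{ good}}\tau(\lambda)\le K'k+|J|$, which is (8). ∎

**Lemma 8** (i) *For all $y$ and $\eta$, Algorithm 1 makes at most $(S+1)(h+1)$ calls and outputs at most $h+1$ vectors.* (ii) *If $x$ is $S$-sparse and $\|y-\Phi x\|\le\eta$, then some call stops in Step 1 with a set $J$ that contains all zero positions of $x$.*

*Proof.* (i) Consider a call that reaches Step 5 with $\mathcal E$ nonempty. Choose affine coordinates on $\mathcal E$. Each condition $j\in T(f)$ is then a linear system, and Lemma 6 gives (7). So Lemma 7 applies.

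Give the call on $J$ the weight $|J|-K'$. By (8), the weights of its children sum to at most its own weight. Every call has weight at least $h+2$, and the first call has weight

$$S+h+2\le h^2+3h+2=(h+1)(h+2).$$

The recursion tree therefore has at most $h+1$ leaves, and only leaves produce output.

If $T(f)=J$, then (V3) gives $\tilde y\equiv0\pmod u$, contrary to Lemma 3. So each child has a strictly smaller set than its parent. All sets have at least $N-S$ elements, so the depth is at most $S$.

(ii) Let $Z$ be the set of zero positions of $x$, so that $|Z|\ge N-S=K+2h$. The first call has $Z\subseteq J$. It is enough to show that any call with $Z\subseteq J$ that passes Step 1 has a child with the same property.

Put $E=J\setminus Z$. Then $|E|\le m-2h<m$. By Lemma 1(i), $y^J$ is within $\Gamma\eta$ of the complex span of the $\phi_m(\omega_j)$, $j\in E$. These vectors are real, and $\|y^J\|>2\Gamma^3\eta$. Noise and rounding therefore each contribute at most $\Gamma^{-2}/2$ to the distance of $v$ from their real span.

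Lemma 3 gives $\tilde y=\sum_{j\in J}\tilde x_j\phi_m(t_j)$ with $\tilde x_j=0$ on $Z$. By (V3), there is an $f\in R[X]$ of degree less than $K$ with $r_j-\nu_j^{-1}\tilde x_j=f(t_j)$ for all $j\in J$. In particular $f(t_j)=r_j$ on $Z$. By Lemma 4, $f\bmod u^a$ lies in $\mathcal E$. Its agreement set contains $Z$, so Step 5 makes the required call. ∎

**Theorem 1** *Let $S\ge1$ and $N>M=S+2\lfloor\sqrt S\rfloor$. Let $\Phi$ be the integer matrix of Definition 1, and run Algorithm 1 with $\eta=0$.*

(i) *For every $y\in\mathbb C^M$, the set of outputs is exactly the set of $S$-sparse solutions of $\Phi x=y$. It has at most $\lfloor\sqrt S\rfloor+1$ elements.*

(ii) *The algorithm is deterministic and uses $N^{O(1)}$ real arithmetic operations and comparisons, with an absolute exponent. If $y$ has rational real and imaginary parts, the number of bit operations is polynomial in $N$ and the bit length of $y$.*

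(iii) *Let $x$ be supported on any set $I$ with $|I|\le S$, and let $(x_j)_{j\in I}$ have a density on $\mathbb C^I$ or $\mathbb R^I$. Then, almost surely, $x$ is the only output for $y=\Phi x$. In particular, such $(s,d)$-block sparse signals are almost surely recovered from $sd+2\lfloor\sqrt{sd}\rfloor$ measurements, for every $d\ge1$.*

*Proof.* (i) A vector $\hat x$ is output only when $y^J=0$. By (V1) and (V2) it then satisfies $\Phi\hat x=y$, and it has at most $N-|J|\le S$ nonzero entries. Conversely, let $x$ be an $S$-sparse solution and take the call given by Lemma 8(ii). Its output $\hat x$ is supported inside the support of $x$, so $\hat x=x$ by (V1). Lemma 8(i) bounds the number of outputs.

(ii) There are polynomially many calls. Each uses the original data $y$ only in Step 1 and in forming $v$. The rounding takes $O(M\log\Gamma)$ operations and comparisons by bisection, and $\log\Gamma=O(N^{13})$. All later work is on discrete data of polynomial size. It consists of the procedures of Lemmas 3, 4 and 7 and linear algebra over $\mathbb F$. For rational $y$, Step 1 and the rounding also take polynomially many bit operations.

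(iii) Let $I'$ be a set of at most $S$ indices. If $I'\supseteq I$, then $x$ is the only solution supported on $I'$. Otherwise, some column indexed by $I$ lies outside the span of the columns indexed by $I'$, because any $S+1$ columns are independent. The signals on $I$ whose measurements lie in that span form a proper subspace, which has probability zero. There are finitely many sets $I'$, so (iii) follows from (i). ∎

**Remark.** If $M_0<N$ measurements are available and $S\le M_0-2\sqrt{M_0}$, then $S+2\lfloor\sqrt S\rfloor\le M_0$. So the ratio of sparsity to measurements can tend to $1$ for every $d$ and every $\delta$. For $d=1$ and $\delta=1/2$, the limiting ratio in (2) is $2-\sqrt2\approx0.586$.

**Corollary 1** *Let $q>\Gamma$ be prime. The RS code over $\mathbb F_q$ with evaluation points $\omega_1,\dots,\omega_N$ and dimension $K=N-S-2\lfloor\sqrt S\rfloor$ can be list decoded from $S$ errors, with lists of size at most $\lfloor\sqrt S\rfloor+1$, in deterministic time polynomial in $N$ and $\log q$.*

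*Proof.* The points are distinct modulo $q$. By (V3), decoding amounts to solving (1) over $\mathbb F_q$. In Step 1, test whether $y^J=0$. In Lemma 3, use the lattice of those $c$ with $c(\beta)\cdot y^J\equiv0\pmod q$. If the short vectors had rank $m$, we would have $0<|\det\mathbf C(\beta)|\le\Gamma<q$, forcing $y^J=0$. The rest of the proof is unchanged. ∎

## 5. ROBUSTNESS TO NOISE

Suppose that the decoder receives

$$y=\Phi x+\xi,\qquad\|\xi\|\le\eta, \tag{10}$$

and knows $\eta$. The operation count of Theorem 1 still holds, and the same algorithm gives an approximate answer.

**Theorem 2** *For every $S$-sparse $x$ and every $\xi$ as in (10), Algorithm 1 outputs at most $\lfloor\sqrt S\rfloor+1$ vectors, and one of them satisfies*

$$\|\hat x-x\|\le4\Gamma^6\eta=2^{O(N^{13})}\eta.$$

*Proof.* The list size is bounded by Lemma 8(i). Take the call given by Lemma 8(ii), and let $x'$ agree with $x$ on $J$ and vanish elsewhere. Lemma 1(i) and the test in Step 1 give $\|(\Phi x)^J\|\le3\Gamma^3\eta$. The vector $x'$ has at most $m$ nonzero entries, and $|\Pi_J(\omega_j)|\ge1$ for $j\in J$. Hence $\|x'\|\le3\Gamma^4\eta$ by Lemma 1(ii).

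The vector $\hat x-x+x'$ vanishes on $J$, and its first $N-|J|$ measurements are the corresponding entries of $\xi+\Phi x'$. Since $\|\Phi x'\|\le M\beta^{pM}\|x'\|\le3\Gamma^5\eta$, Lemma 1(ii) bounds its norm by $4\Gamma^6\eta$. Its support is disjoint from that of $x'$, and the theorem follows. ∎

Thus $k+O(N^{13})$ bits after the binary point in each measurement suffice to put a $2^{-k}$-approximation of the signal on the list. The bound gives no useful protection against noise of fixed size. Our method also stops at square-root overhead, because Step 3 spends $2h$ measurements to obtain $(h+1)^2$ interpolation coefficients and needs more than $S$ of them.
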